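# Orthogonality-Preserving Codes for Recovery-Free Parallel QR Decomposition of Large Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checksums can protect a parallel QR decomposition from node failures. The surviving coded data, however, no longer have the inner products of the input, so lost blocks are rebuilt before the computation continues. We ask how much storage is needed to avoid this step. A code is *orthogonality-preserving* if, after any $f$ of its $N$ nodes fail, the survivors can form $UA$ with $U^TU=I$ exactly, each transforming only its own rows. Replication achieves this by storing a fraction $(f+1)/N$ of $A$ on each node. We prove that $O(7^{\log^*N}/(N-f))$ suffices for all $1\le f<N$, and that $2/(N-f+1)$ is necessary. When $f\le N/\log^{(i)}N$ for a fixed $i$, the optimal order $1/N$ is attained. Each survivor works on only $1+\varepsilon$ times its even share of the rows. Any QR algorithm can then be run on the survivors, for matrices of any rank, and Gram–Schmidt and Householder QR can continue through further failures. The survivors must know which nodes failed. The construction is randomized, has large constants, and needs the number of rows to be a multiple of an integer $K\le 2^{O(\log^7N)}$.

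## 1. Introduction

Coded computing and algorithm-based fault tolerance protect a distributed computation by storing linear checksums of its data. For QR decomposition this conflicts with the purpose of the computation: the factor $Q$ is defined by inner products, and checksums change inner products. Du et al. [1, Theorem 5.1] showed that factoring a matrix together with its vertical checksums does not produce its $Q$-factor.

Nguyen, Jeong and Grover [2] and Nguyen, Weissburg and Jeong [3] answered this with *post-orthogonalization*. They choose a maximum-distance separable (MDS) code for which a sparse matrix restores orthogonality at the end. Their scheme solves square nonsingular systems by Gram–Schmidt, and they leave open rectangular and singular matrices and other QR algorithms. The scheme also needs every coded row in every iteration. Each failure therefore calls for a replacement node and the reconstruction of a whole block.

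We study the strongest form of their design goal. Can a code preserve orthogonality *through* the failures, so that the survivors already hold an isometric copy of the input? Replication does this with total storage $f+1$ times the input. We show that an almost constant factor is enough, even when half of the nodes fail. Our contributions are as follows.

- We construct orthogonality-preserving codes whose storage is within a factor $O(7^{\log^*N})$ of that of an MDS code, for every $f<N$ (Theorem 7). For $f\le N/\log^{(i)}N$ the factor depends only on $i$. The codes are systematic, keep their checksums in-node, and have a block size $K$ that is quasi-polynomial in $N$. A lower bound shows that a factor of about 2 is unavoidable (Theorem 6).
- We obtain coded QR decomposition without a recovery step, for row-distributed matrices of any rank whose row count is a multiple of $K$ (Theorems 9 and 10). No surviving node handles more than $1+\varepsilon$ times the rows it would have received had the failures been known in advance.

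The results are asymptotic, and we do not claim that the constants are practical.

## 2. System Model and Problem Formulation

**Notations:** Logarithms are to base 2. We write $\log^{(i)}$ for the $i$-fold iterate and $\log^*N$ for the least $i$ with $\log^{(i)}N\le1$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order on symmetric matrices. A function on a finite set is identified with the corresponding diagonal matrix.

**Computation of interest:** We factor $A\in\mathbb R^{m\times n}$ or solve $\min_x\|Ax-y\|$. The rank of $A$ is arbitrary.

**Distributed computing model:** Coded rows are distributed over $N$ nodes.

**Failure model:** Failures are fail-stop and occur after encoding, between iterations. As in [3], the survivors learn which nodes have failed. Any $f$ nodes may fail, and they are not replaced.

**Checksums:** A code consists of matrices $F_j\in\mathbb R^{\ell_j\times K}$, $j=1,\dots,N$. We assume $K\mid m$, which padding with zero rows achieves at negligible cost when $m\gg K$. Node $j$ stores $(F_j\otimes I_{m/K})A$. The *storage fraction* is $\sigma=\max_j\ell_j/K$. The code is *systematic* if every row of $I_K$ is a row of some $F_j$.

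### 2.1. Problem Statement

**Definition.** A code is *orthogonality-preserving for $f$ failures* if, for every set $S$ of at least $N-f$ nodes, there are matrices $W_j^S\succeq0$ with

$$\sum_{j\in S}F_j^TW_j^SF_j=I_K. \tag{1}$$

Write $W_j^S=D_j^TD_j$, and let $U_S$ be the stack of the matrices $(D_jF_j)\otimes I_{m/K}$, $j\in S$. Then (1) says that $U_S^TU_S=I_m$. Each survivor computes its part of $U_SA$ from its own data. In the terms of [3], the post-orthogonalization matrix is block diagonal and ignores the failed nodes. Our problem is to minimize $\sigma$.

| Scheme | Storage fraction | Situation after a failure |
|---|---|---|
| MDS checksums [3] | $1/(N-f)$ | lost blocks must be rebuilt |
| MatDot [4] | $2/(N-f+1)$ | (1) holds only with signed weights |
| Replication [5] | $(f+1)/N$ | (1) holds |
| This work | $O(7^{\log^*N}/(N-f))$ | (1) holds |
| This work, $f\le N/\log^{(i)}N$ | $O_i(1/N)$ | (1) holds |

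## 3. Preliminaries and Related Work

### 3.1. Symbol systems

A *system* of dimension $k$ is a finite family $(B_y)$ of matrices with $k$ columns, called *symbols*. Its *redundancy* is its total number of rows divided by $k$. A set $E$ of erased symbols is *correctable* if there are weights $W_y\succeq0$, zero for $y\in E$, with $\sum_yB_y^TW_yB_y=I$.

The *product* of an outer system $(B_y)$ and an inner system $(C_x)$ has the symbols $B_y\otimes C_x$. Dimensions multiply, and so do redundancies. The symbols with a given $y$ form the *block* of $y$.

**Lemma 1.** *Let symbols of a product be erased. Suppose that $E$ is correctable for the outer system, and that for each $y\notin E$ the erasures in the block of $y$ are correctable for the inner system. Then the erasures are correctable for the product.*

*Proof.* Let $W_y$ and $W_x^{(y)}$ be the outer and inner weights. The weights $W_y\otimes W_x^{(y)}$ give

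$$\sum_{y\notin E}B_y^TW_yB_y\otimes\sum_xC_x^TW_x^{(y)}C_x=I.\qquad\square$$

### 3.2. Related work

For one-row nodes and a single set $S$, condition (1) is the scalability of a frame, introduced by Kutyniok et al. [6]. Encoded optimization [7] and orthonormal sketching [8] avoid decoding by accepting an approximate isometry. Gandikota et al. [9] use nonnegative weights on replicated data, also approximately. Polynomial codes recover inner products exactly with optimal storage [4, 10], but their signed weights give a Gram matrix and not an isometric copy that a QR routine can factor. Theorem 6 is the analogue of the converse in [10]. Coded elastic computing [11] shares a linear computation among survivors without moving data. We know of no published construction that satisfies (1) for all survivor sets with less storage than replication.

Several ingredients are borrowed.

- The base code is a spectral version of Ruzsa's niveau sets [12].
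- Lemma 3 uses the polynomials for OR of Aspnes et al. [13].
- Lemma 4 uses the halving algorithm [14], as in oracle identification [15], and a Chebyshev cutoff as in [16].
- Iterated products of growing codes go back to Elias [17], and scattering symbols over nodes follows Alon, Edmonds and Luby [18].
- Theorem 9(b) is an argument of the type used by Björck and Paige [19].

### 3.3. Overview of the Proposed Scheme

Condition (1) asks for exactness and positivity together. We first obtain them separately from one base code. It admits exact weights that are large and signed, and nonnegative weights that have a very small error. We then encode a square array of data along its rows and, separately, along its columns. The signed weights in one direction are needed only to cancel the small error from the other, so the total weight stays positive.

This gives a system of redundancy at most 7 that corrects $h$ erasures and has only $2^{O(\log^7h)}$ symbols. A product of at most $\log^*N$ such systems fails so rarely under random erasures that a single random placement works for every survivor set.

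## 4. Checksum Generation with Constant Redundancy

In this section $\lambda$ is an integer larger than a suitable absolute constant, and

$$\nu=\lambda^5,\qquad q=4^{\lambda^2},\qquad \tau=\sqrt\nu/5 .$$

**Construction 1 (Base code).** Let $\mathsf H$ be an orthogonal $q\times q$ matrix with entries $\pm q^{-1/2}$. On an alphabet $\Sigma$ of $2q$ letters, put

$$\Phi=\begin{bmatrix}0&\mathsf H\\ \mathsf H^T&0\end{bmatrix},\qquad \chi=\begin{bmatrix}I_q&0\\0&-I_q\end{bmatrix}^{\otimes\nu}.$$

On $(\mathbb R^\Sigma)^{\otimes\nu}$ let $H=\sum_{t=1}^\nu\Phi^{(t)}$, where $\Phi^{(t)}$ is $\Phi$ acting on factor $t$. Let $P_+$ and $P_-$ be the spectral projections of $H$ for $[\tau,\infty)$ and $(-\infty,-\tau]$. Let the $k$ columns of $V$ be an orthonormal basis of the range of $P_+$, and denote the rows of $V$ by $v_z^T$, $z\in\Sigma^\nu$.

An operator is *$d$-local* if it is a sum of operators that each act on at most $d$ tensor factors. The next three lemmas are proved in Appendices A.1–A.3.

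**Lemma 2.**

*(a) $k\ge|\Sigma|^\nu/3$.*

*(b) For every function $g$ on $\Sigma^\nu$,*

$$\Big\|\sum_z\big(1+\chi(z)g(z)\big)v_zv_z^T-I\Big\|=\|P_-gP_+\|.$$

*(c) If $X$ is $d$-local and $d<\tau$, then $P_-XP_+=0$. This remains true if $H$ is built from arbitrary symmetric involutions, one on each factor.*

**Lemma 3 (Exact signed weights).** *If $E\subseteq\Sigma^\nu$ and $|E|\le2^\lambda$, there are real numbers $a_z$, zero on $E$, with*

$$\sum_za_zv_zv_z^T=I,\qquad |a_z-1|\le\exp\big(O(\lambda\log^2\lambda)\big).$$

**Lemma 4 (Approximate nonnegative weights).** *If $E\subseteq\Sigma^\nu$ and $|E|\le2^\lambda$, there are numbers $b_z\in[0,2]$, zero on $E$, with*

$$\Big\|\sum_zb_zv_zv_z^T-I\Big\|\le\exp(-\lambda^{5/4}/30).$$

The product of these two bounds tends to zero. The next construction uses this fact.

**Construction 2.** The system $\mathcal B_\lambda$ has dimension $k^2$. Its symbols are the *identity symbol* $I_k\otimes I_k$, the symbols $v_z^T\otimes I_k$, and the symbols $I_k\otimes v_z^T$, for $z\in\Sigma^\nu$.

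**Theorem 5.** *The system $\mathcal B_\lambda$ has redundancy at most 7, at most $2^{3\lambda^7}$ symbols, and dimension at most $2^{6\lambda^7}$. Every set of at most $2^\lambda$ symbols is correctable with weights $0\preceq W\preceq2I$.*

*Proof.* The size bounds follow from Lemma 2(a) and $|\Sigma|^\nu=2^{(2\lambda^2+1)\lambda^5}$.

Let $E_1$ and $E_2$ index the erased symbols of the forms $v_z^T\otimes I$ and $I\otimes v_z^T$, respectively. Take $a_z$ from Lemma 3 for $E_1$ and $b_z$ from Lemma 4 for $E_2$. Put

$$G=\sum_{z\notin E_1}v_zv_z^T,\qquad \Delta=I-\sum_zb_zv_zv_z^T .$$

Then $0\preceq G\preceq I$ and $\sum_{z\notin E_1}(a_z-1)v_zv_z^T=I-G$. Give the identity symbol weight zero, and give the other surviving symbols the weights

$$I+(a_z-1)\Delta\quad\text{for }v_z^T\otimes I,\qquad\qquad b_z(I-G)\quad\text{for }I\otimes v_z^T .$$

For large $\lambda$ we have $|a_z-1|\,\|\Delta\|\le1$, so all weights lie between $0$ and $2I$. The weighted sum is

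$$G\otimes I+(I-G)\otimes\Delta+(I-G)\otimes(I-\Delta)=I.\qquad\square$$

## 5. In-Node Checksum Storage for Any Number of Failures

We first give a lower bound, proved in Appendix A.4.

**Theorem 6.** *If $1\le f<N$, every code that is orthogonality-preserving for $f$ failures has $\sigma\ge2/(N-f+1)$.*

Our main result matches it up to a factor $O(7^{\log^*N})$, and up to a constant when $f\le N/\log^{(i)}N$.

**Theorem 7.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. For all $N\ge C$ and $1\le f<N$ there is a systematic code with $K\le2^{C\log^7N}$ that is orthogonality-preserving for $f$ failures and satisfies (a)–(c).*

*(a) $\sigma\le C\,7^{\log^*N}/(N-f)$.*

*(b) For $|S|\ge N-f$ and $j\in S$, we have $W_j^S\preceq2^{\log^*N}I$, and $W_j^S$ is supported on a set $M_j(S)$ of at most $(1+\varepsilon)K/|S|$ rows of $F_j$.*

*(c) If $j\in S'\subseteq S$ and $|S'|\ge N-f$, then $M_j(S)\subseteq M_j(S')$.*

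*Moreover, let $i\ge1$, let $N$ be sufficiently large in terms of $\varepsilon$ and $i$, and let $f\le N/\log^{(i)}N$. Then the same holds with (a) replaced by $\sigma\le2\cdot7^{i+2}/N$.*

Put $l_0=N$ and $l_s=\log^{(s)}N$. Let $L$ be a sufficiently large constant depending on $\varepsilon$, and let $J\ge0$ be an integer with $l_J\ge L$.

**Construction 3 (Iterated product).** Let $\mathcal C_J$ consist of

$$\rho=\left\lceil l_J^8/\log(N/f)\right\rceil$$

copies of the $1\times1$ symbol $[1]$. For $s=J,\dots,1$, put $\lambda_s=\lceil8l_s\rceil$, and let $\mathcal C_{s-1}$ be the product of the outer system $\mathcal B_{\lambda_s}$ and the inner system $\mathcal C_s$. Write $K_0$ for the dimension of $\mathcal C_0$. Its redundancy is at most $r=\rho\,7^J$.

Given a set of erasures, we define recursively when a system *fails* and which symbols are *marked*.

- $\mathcal C_J$ fails if all its symbols are erased. Otherwise its first surviving symbol is marked.
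- $\mathcal C_{s-1}$ fails if more than $2^{\lambda_s}$ of its blocks fail. Its marked symbols are those marked in the block of the identity symbol. If that block fails, the symbols marked in all other blocks are marked as well.

**Lemma 8.**

*(a) If $\mathcal C_0$ does not fail, the erasures are correctable with weights at most $2^JI$ that vanish on unmarked symbols.*

*(b) When further symbols are erased, a marked symbol that survives stays marked.*

*(c) Erase the symbols independently with a common probability at most $f/N$. Then $\mathcal C_0$ fails with probability at most $2^{-N^8}$, and the expected number of rows in marked symbols is at most $(1+\varepsilon/2)K_0$.*

**Construction 4 (Placement).** Put $c=\lceil8r^2N^3/\varepsilon^2\rceil$ and $K=cK_0$. Split $\mathbb R^K$ into $c$ groups of $K_0$ coordinates and encode each group by a copy of $\mathcal C_0$. Send every symbol to an independent, uniformly random node. The matrix $F_j$ is the stack of the symbols sent to node $j$.

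Lemma 8 is proved in Appendix A.5. Appendix A.6 shows that Construction 4 satisfies Theorem 7 with high probability.

## 6. Factor Protection and Overhead Analysis

### 6.1. A fixed set of survivors

The survivors may pass $U_SA$ to any QR routine, including Householder and Givens routines. The routine needs no knowledge of the code.

**Theorem 9.** *Let $U=U_S$ come from (1). Let $\widehat Q$ have $p\le m$ orthonormal columns, and let $\widehat R\in\mathbb R^{p\times n}$.*

*(a) $\|UAx-Uy\|=\|Ax-y\|$ for all $x,y$. If $UA=\widehat Q\widehat R$ and $\widehat R$ has full row rank, then $Q=U^T\widehat Q$ has orthonormal columns and $A=Q\widehat R$.*

*(b) In every case there is a $Q$ with orthonormal columns such that $\|A-Q\widehat R\|_F\le\|UA-\widehat Q\widehat R\|_F$.*

Thus the $R$-factor and all least-squares solutions need no decoding. A singular $A$ is covered by a rank-revealing factorization. Forming $Q$ in the original coordinates takes one multiplication by $U^T$, which does require communication.

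By (b), the backward error of the QR routine is not amplified. By Theorem 7(b), an error in the stored data is amplified by at most $2^{(\log^*N)/2}$.

### 6.2. Failures during the factorization

A *column algorithm* starts from the columns of $A$ and the coordinate vectors $e_i$. It uses vectors of length $m$ only through linear combinations and inner products. Modified Gram–Schmidt is such an algorithm.

So is Householder QR. Its step $i$ forms $v=u_i\pm\|u_i\|e_i$ from the trailing column $u_i$. For $l\ge i$ it then performs

$$u_l\leftarrow u_l-2v\,\frac{v^Tu_l}{v^Tv},\qquad r_{il}=e_i^Tu_l,\qquad u_l\leftarrow u_l-r_{il}e_i,$$

skipping the reflection if $u_i=0$.

**Theorem 10.** *Use a code from Theorem 7, and let every node keep the scalars computed so far. Suppose that at most $f$ nodes fail in total, between arbitrary iterations, and let $S$ be the final set of survivors.*

*In exact arithmetic, every column algorithm can be run so that it computes the same scalars as on $A$. The only communication is the all-reduce for its inner products. Each node of $S$ processes at most $(1+\varepsilon)m/|S|$ coded rows during the whole run. For modified Gram–Schmidt, its arithmetic on those rows is at most*

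$$(1+\varepsilon)\,\frac{2mn^2}{|S|}\,\big(1+O(K/n)\big)\quad\text{flops}.$$

The quantity $2mn^2/|S|$ is the cost per node of an uncoded run on $S$. The count excludes the initial encoding and the construction of the weights, which do not depend on $A$. Both theorems are proved in Appendix A.7.

## 7. Conclusion and Discussion

For sufficiently large matrices, exact orthogonality can survive any number of node failures without recovery. The storage cost relative to an MDS code is at most $O(7^{\log^*N})$, and it is constant when $f\le N/\log^{(i)}N$.

We have not determined whether the factor $7^{\log^*N}$ can be removed when a constant fraction of the nodes fail. Explicit codes with polynomial block size and moderate constants would be needed for practical use. Our rounding-error statement concerns a fixed survivor set, and a floating-point analysis across changes of that set remains open.

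## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 2

(a) The involution $\Phi$ has the eigenvalues $\pm1$ with equal multiplicity. So the eigenvalues of $H$ are distributed as a sum of $\nu$ independent signs. Such a sum takes at most $\tau+1$ values in $(-\tau,\tau)$, each with probability at most $\nu^{-1/2}$. By symmetry,

$$\frac{k}{|\Sigma|^\nu}\ge\frac12\Big(1-\frac{\tau+1}{\sqrt\nu}\Big)\ge\frac13 .$$

(b) The matrix inside the norm is $V^T\chi gV$, whose norm is $\|P_+\chi gP_+\|$. Since $\chi H\chi=-H$, we have $P_+\chi=\chi P_-$, and $\chi$ is orthogonal.

(c) The $\nu$ involutions commute, and their joint eigenspaces are indexed by sign patterns. An operator acting on $d$ factors changes at most $d$ signs. It therefore changes the eigenvalue of $H$ by at most $2d<2\tau$. $\square$

### A.2. Proof of Lemma 3

Fix $x\in E$. For $T\subseteq\{1,\dots,\nu\}$ define

$$\phi_T(z)=1-\#\{t\in T:z_t\ne x_t\}.$$

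This function is 1-local, $\phi_T(x)=1$, and $|\phi_T|\le\nu$.

Choose $s$ uniformly from $\{0,\dots,\lceil\log\nu\rceil\}$, and put each $t$ in $T$ independently with probability $2^{-s}$. Suppose $z$ differs from $x$ in $d\ge1$ positions. For the value of $s$ with $d\le2^s<2d$, exactly one of those positions lies in $T$ with probability

$$d\,2^{-s}(1-2^{-s})^{d-1}\ge\frac1{2e}.$$

Hence $\phi_T(z)=0$ with probability at least $\beta=1/(6(\log\nu+2))$. By averaging, for every subset of $E\setminus\{x\}$ some $\phi_T$ vanishes on at least a fraction $\beta$ of it.

Choose $D=\lceil\lambda/\beta\rceil=O(\lambda\log\lambda)$ such functions greedily. Since $2^\lambda(1-\beta)^D<1$, their product $\delta_x$ vanishes on $E\setminus\{x\}$. It equals 1 at $x$, is $D$-local, and is bounded by $\nu^D$.

Put $g=-\sum_{x\in E}\chi(x)\delta_x$ and $a_z=1+\chi(z)g(z)$. Then $a_z=0$ on $E$, and $|a_z-1|\le2^\lambda\nu^D=\exp(O(\lambda\log^2\lambda))$. As $D<\tau$, Lemma 2(b) and (c) give the identity. $\square$

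### A.3. Proof of Lemma 4

If $E$ is empty, take $b_z=1$. Otherwise we construct $g$ with $|g|\le1$, $g=-\chi$ on $E$, and $\|P_-gP_+\|\le\exp(-\lambda^{5/4}/30)$. By Lemma 2(b), $b=1+\chi g$ is then as required.

**Step 1: the function $g$.** Let $E_t$ be the set of letters that occur in position $t$ of a string in $E$, and put $Y=\prod_t(E_t\cup\{*\})$. For $z\in\Sigma^\nu$, obtain $\bar z\in Y$ by replacing each $z_t\notin E_t$ with $*$. Let $|y|_*$ be the number of stars in $y$.

For $y\in Y$ define a sign $\eta(y)$ as follows. Start with $E'=E$ and repeat these steps.

1. Let $w$ be the string whose letter $w_t$ is most frequent in position $t$ among the strings of $E'$. Break ties by a fixed order.
2. If $y_t\in\{w_t,*\}$ for all $t$, stop with $\eta(y)=-\chi(w)$.
3. Otherwise take the least $t$ with $y_t\notin\{w_t,*\}$, and replace $E'$ by $\{x\in E':x_t=y_t\}$. If this set is empty, stop with $\eta(y)=1$.

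Each replacement at least halves $|E'|$, so there are at most $\lambda+1$ replacements. If $y\in E$, then $y$ stays in $E'$ and the procedure stops with $w=y$. Hence $\eta=-\chi$ on $E$.

Let $d=\lfloor\sqrt\nu/12\rfloor$. With the Chebyshev polynomial $T_d$, put

$$p(u)=T_d\Big(\frac{\nu+d-2u}{\nu-d}\Big)\Big/\,T_d\Big(\frac{\nu+d}{\nu-d}\Big),\qquad \theta=2\exp\big(-2d\sqrt{d/\nu}\big).$$

For $0<\xi<1$ we have $T_d\big(\frac{1+\xi^2}{1-\xi^2}\big)\ge\frac12\big(\frac{1+\xi}{1-\xi}\big)^d\ge\frac12e^{2d\xi}$. Therefore $p(0)=1$, $|p|\le1$ on $[0,\nu]$, and $|p|\le\theta$ on $[d,\nu]$. Define

$$\gamma(y)=p(|y|_*)\,\eta(y),\qquad g(z)=\gamma(\bar z).$$

Then $|g|\le1$ and $g=-\chi$ on $E$.

**Step 2: $\gamma$ has low approximate degree under masking.** Fix $y\in Y$. For $\omega\in\{0,1\}^\nu$, let $y^\omega$ be $y$ with a star in every position where $\omega_t=1$. We claim that some polynomial $\pi_y$ of degree less than $\tau$ satisfies

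$$|\gamma(y^\omega)-\pi_y(\omega)|\le2\theta\qquad\text{for all }\omega. \tag{2}$$

Since $y$ is fixed, $\eta(y^\omega)$ is computed by a decision tree in $\omega$. In each round, the tree examines the positions with $y_t\notin\{w_t,*\}$ in increasing order until it finds one with $\omega_t=0$. It never queries a bit twice. Every answer 0 causes a replacement, so there are at most $\lambda+1$ such answers. There are at most $|y^\omega|_*$ answers 1.

Cut the tree at depth $d+\lambda+1$, with output 1 at the new leaves. The resulting function $\tilde\eta$ takes the values $\pm1$ and is a polynomial of degree at most $d+\lambda+1$. It agrees with $\eta(y^\omega)$ whenever $|y^\omega|_*\le d$.

Put $\pi_y(\omega)=p(|y^\omega|_*)\,\tilde\eta(\omega)$. Since $|y^\omega|_*$ is affine in $\omega$, the degree is at most $2d+\lambda+1<\tau$. Where $\tilde\eta$ and $\eta$ disagree we have $|p|\le\theta$. This proves (2).

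**Step 3: a small change of $H$.** Let $\Pi_t$ be the coordinate projection of $\mathbb R^\Sigma$ onto $E_t$. The entries of $\Phi$ are at most $q^{-1/2}$ in absolute value, so

$$\|\Pi_t\Phi\Pi_t\|\le\mu:=2^{\lambda-\lambda^2}.$$

Take an orthonormal eigenbasis $x_\alpha$ of $\Pi_t\Phi\Pi_t$ on the range of $\Pi_t$, with eigenvalues $c_\alpha$. Put $s_\alpha=\sqrt{1-c_\alpha^2}$ and $x_\alpha'=(\Phi x_\alpha-c_\alpha x_\alpha)/s_\alpha$. The vectors $x'_\alpha$ are orthonormal and lie in $\ker\Pi_t$. The plane spanned by $x_\alpha,x'_\alpha$ is invariant under $\Phi$. On each such plane we make the replacement

$$\begin{bmatrix}c_\alpha&s_\alpha\\s_\alpha&-c_\alpha\end{bmatrix}\ \longrightarrow\ \begin{bmatrix}0&1\\1&0\end{bmatrix},$$

and we leave $\Phi$ unchanged on the orthogonal complement of the planes. The result is a symmetric involution $\Phi_t'$ with

$$\Pi_t\Phi'_t\Pi_t=0,\qquad\|\Phi_t'-\Phi\|\le2\mu .$$

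Build $H'$ and $P'_\pm$ from the $\Phi'_t$. Then $\|H-H'\|\le2\nu\mu$.

We use the Davis–Kahan theorem [20] in the following form. If $P$ and $P'$ are spectral projections of $H$ and $H'$ for half-lines at distance $\delta>0$, then $\|P'P\|\le\|H-H'\|/\delta$. Both spectra lie in $\nu+2\mathbb Z$, so this applies with $\delta=2$ to each term of

$$P_\pm-P'_\pm=(I-P'_\pm)P_\pm-P'_\pm(I-P_\pm).$$

Thus $\|P_\pm-P'_\pm\|\le2\nu\mu$, and

$$\|P_-gP_+\|\le\|P'_-gP'_+\|+4\nu\mu. \tag{3}$$

**Step 4: splitting into sectors.** For $a\in E_t$, let $\mathcal V_{t,a}$ be the span of the coordinate vector $e_a$ and $\Phi'_te_a$. The vectors $\Phi'_te_a$ are orthonormal and lie in $\ker\Pi_t$, so these planes are mutually orthogonal. Let $\mathcal V_{t,*}\subseteq\ker\Pi_t$ be the orthogonal complement of their sum. All these spaces are invariant under $\Phi'_t$ and $\Pi_t$. Hence the whole space is the orthogonal sum of the $H'$-invariant sectors

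$$\mathcal V_y=\bigotimes_t\mathcal V_{t,y_t},\qquad y\in Y .$$

Let $\Omega_t$ be $I-\Pi_t$ acting on factor $t$. These projections commute and preserve each sector. A joint eigenvector in $\mathcal V_y$ with eigenvalues $\omega$ is supported on strings $z$ with $\bar z=y^\omega$, so $g$ multiplies it by $\gamma(y^\omega)$.

Therefore $g$ preserves $\mathcal V_y$. By (2), it differs there from $\pi_y(\Omega_1,\dots,\Omega_\nu)$ by at most $2\theta$ in norm. Lemma 2(c) gives $P'_-\pi_y(\Omega_1,\dots,\Omega_\nu)P'_+=0$. So $\|P'_-gP'_+\|\le2\theta$ on every sector, and hence on the whole space.

Finally, $2d\sqrt{d/\nu}\ge\lambda^{5/4}/21$ for large $\lambda$. By (3),

$$\|P_-gP_+\|\le4e^{-\lambda^{5/4}/21}+4\lambda^52^{\lambda-\lambda^2}\le e^{-\lambda^{5/4}/30}.\qquad\square$$

### A.4. Proof of Theorem 6

Fix a set $S_0$ of $N-f+1$ nodes. For $i\in S_0$, take weights $W_j^{(i)}$ for $S_0\setminus\{i\}$, and set $W_i^{(i)}=0$. Let $\overline W_j$ be their average over $i$, and let $\mathcal E_j$ be its range. By semidefiniteness, each $W_j^{(i)}$ has range in $\mathcal E_j$. We may therefore replace $F_j$ by its projection onto $\mathcal E_j$.

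For real numbers $t_i$, put $Z_j=\sum_it_i(W_j^{(i)}-\overline W_j)$. Then $\sum_jF_j^TZ_jF_j=0$. The determinant of $Z_j$ on $\mathcal E_j$ is a nonzero polynomial in $t$, because $Z_j=-\overline W_j$ when $t$ is the $j$th coordinate vector. So some $t$ makes $\bigoplus_jZ_j$ nondegenerate on $\bigoplus_j\mathcal E_j$.

The stack of the $F_j$ is injective, since $\sum_jF_j^T\overline W_jF_j=I$. Its range is thus a $K$-dimensional totally isotropic subspace of a nondegenerate form. Hence

$$2K\le\sum_j\dim\mathcal E_j\le(N-f+1)\sigma K.\qquad\square$$

### A.5. Proof of Lemma 8

(a) In $\mathcal C_J$, give the marked symbol weight 1. Suppose that $\mathcal C_{s-1}$ does not fail. If its identity block does not fail, use the outer weight $I$ on the identity symbol and zero elsewhere. Otherwise apply Theorem 5 to the set of failed blocks. In both cases Lemma 1 and induction give weights supported on marked symbols, and the norm bound at most doubles.

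(b) By induction, failure is preserved when erasures are added. The first surviving symbol of a copy of $\mathcal C_J$ remains first as long as it survives. The claim now follows from the marking rule.

(c) We show that $\mathcal C_s$ fails with probability at most $2^{-l_s^8}$. For $s=J$ the probability is at most $(f/N)^\rho\le2^{-l_J^8}$.

Assume the bound for some $s\ge1$. Since $l_s\ge L$, we have $3\lambda_s^7+1\le l_s^8$. The blocks of $\mathcal C_{s-1}$ fail independently, so $\mathcal C_{s-1}$ fails with probability at most

$$\big(2^{3\lambda_s^7}\,2^{-l_s^8}\big)^{2^{\lambda_s}+1}\le2^{-2^{\lambda_s}}\le2^{-l_{s-1}^8}.$$

The last step uses $2^{\lambda_s}\ge2^{8l_s}=l_{s-1}^8$. For $\mathcal C_0$ the bound is $2^{-N^8}$.

Let $\alpha_s$ be the expected number of rows in marked symbols of $\mathcal C_s$, divided by its dimension. Then $\alpha_J\le1$. The symbols of $\mathcal B_{\lambda_s}$ other than the identity have total redundancy at most 6, and their blocks are independent of the identity block. Hence

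$$\alpha_{s-1}\le\alpha_s\big(1+6\cdot2^{-l_s^8}\big).$$

The numbers $l_s$ are at least $L$ and differ from each other by at least 1. So $\alpha_0\le\exp(12\cdot2^{-L})\le1+\varepsilon/2$. $\square$

### A.6. Proof of Theorem 7

**Size.** Since $l_s\le l_{s-1}/2$ for $1\le s\le J$, we have $J\le\log N$ and

$$\log K_0\le6\sum_s\lambda_s^7=O(\log^7N).$$

Also $\log(N/f)\ge(N-f)/N$, so

$$\rho\le\frac{2\,l_J^8\,N}{N-f}. \tag{4}$$

Thus $r\le2N^{12}$ and $c\le33N^{27}/\varepsilon^2$, which gives $K\le2^{C\log^7N}$. The product of the identity symbols is $I_{K_0}$, so the code is systematic.

**Placement.** Fix $S$ with $|S|\ge N-f$, and erase the symbols placed outside $S$. These erasures are independent, with probability at most $f/N$. By Lemma 8(c), some copy of $\mathcal C_0$ fails with probability at most $c\,2^{-N^8}$.

Given the erasures, each surviving symbol is uniformly distributed on $S$. So one copy contributes on average at most $(1+\varepsilon/2)K_0/|S|$ marked rows to a given $j\in S$. Unconditionally, it contributes on average at most $rK_0/N$ stored rows to a given node.

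Both kinds of contribution lie in $[0,rK_0]$ and are independent across copies. By Hoeffding's inequality, either total exceeds its mean by more than $\varepsilon K/(2N)$ with probability at most

$$\exp\Big(-\frac{c\,\varepsilon^2}{2r^2N^2}\Big)\le e^{-4N}.$$

A union bound over $S$ and $j$ gives total probability at most

$$c\,2^{N-N^8}+(N2^N+N)e^{-4N},$$

which is less than 1 for $N\ge L$ and tends to zero.

Fix a placement for which none of these events occurs, and let $M_j(S)$ be the set of rows of the marked symbols on node $j$. Let $W_j^S$ be block diagonal, with the weights of Lemma 8(a) as its blocks. Then (1) holds. Claim (b) follows because $J\le\log^*N$, and (c) follows from Lemma 8(b). Moreover,

$$\sigma\le\frac{2r}N=\frac{2\rho\,7^J}{N}.$$

**Choice of $J$.** For (a), take the largest $J$ with $l_J\ge L$. Then $l_J<2^L$, and (4) gives

$$\sigma\le\frac{4\cdot2^{8L}\,7^{\log^*N}}{N-f}.$$

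For the last assertion, take $J=i+2$. For large $N$ we have $l_J\ge L$ and $\log(N/f)\ge l_{i+1}\ge l_{i+2}^8$. Hence $\rho=1$ and $\sigma\le2\cdot7^{i+2}/N$. $\square$

### A.7. Proofs of Theorems 9 and 10

*Proof of Theorem 9.* (a) The first claim follows from $U^TU=I$. If $\widehat R$ has full row rank, then $\widehat Q=UA\widehat R^+$ has its range inside that of $U$. So $\widehat Q=UQ$, which gives $Q^TQ=I$ and $A=U^T\widehat Q\widehat R=Q\widehat R$.

(b) Put $X=U^T\widehat Q$, so that $\|X\|\le1$. Then

$$\|UA-\widehat Q\widehat R\|_F^2=\|A\|_F^2+\|\widehat R\|_F^2-2\operatorname{tr}(X^TA\widehat R^T).$$

The trace is at most the sum of the singular values of the $m\times p$ matrix $A\widehat R^T$. A polar factor $Q$ of this matrix, chosen with orthonormal columns, attains that sum. Replacing $X$ by $Q$ turns the right side into $\|A-Q\widehat R\|_F^2$. $\square$

*Proof of Theorem 10.* We suppress the factor $I_{m/K}$. Represent each working vector $u$ on node $j$ by $F_ju$. This representation is stored for the columns of $A$, is known for the $e_i$, and is preserved by local linear combinations. If $S'$ is the current survivor set, then (1) gives

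$$u^Tv=\sum_{j\in S'}(F_ju)^TW_j^{S'}(F_jv).$$

By induction, all scalars agree with those of the uncoded run.

This formula reads only the rows in $M_j(S')$, so node $j$ updates only those rows. When a failure causes a further row to be marked, the node applies the earlier linear combinations to it, using the scalars it has kept. No communication is needed, and no update is performed twice. By Theorem 7(b) and (c), all rows ever processed by $j\in S$ belong to $M_j(S)$, and they account for at most $(1+\varepsilon)m/|S|$ coded rows.

Step $i$ of modified Gram–Schmidt applies $W_j^{S'}$ to one vector, at a cost of $O(K)$ flops per row. Its inner products and updates cost $4(n-i)+O(1)$ flops per row. Summing over $i$ gives $2n^2+O(Kn)$ flops per row. $\square$
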